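# Fast Open-Set Learning from Lower Confidence Bounds on the Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In *open-set learning* (OSL), a classifier trained on known classes must reject samples from classes it has never seen. Fang et al. (2021) analyze OSL by estimating the density ratio $r$ between the known classes and an auxiliary distribution. Assuming that $r$ lies in a reproducing kernel Hilbert space (RKHS), they obtain an error close to $n^{-1/2}$ plus a margin term. Rejection, however, depends only on where $r$ vanishes, and we ask what that information costs. For a kernel with eigenvalues $\mu_j$ and a ratio of norm at most $B$, the answer is

$$\min_{N\ge1}\Big\{\frac{N\log n}{n}+B\Big(\sum_{j>N}\mu_j\Big)^{1/2}\Big\}.$$

The upper bound holds for every kernel and every distribution of unknown classes on $\{r=0\}$, without a margin condition. Each eigenvalue decay admits a matching lower bound. Up to a factor $\log^2n$, the upper bound also holds when $r$ is only the positive part of an RKHS function. For the Gaussian kernel, rejecting unknown classes then adds only $O((\log n)^{d+3}/n)$ to the closed-set error. For Sobolev smoothness $s$, the minimax rate is $(\log n/n)^{(2s-d)/(2s+d)}$.

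## 1. Introduction

Closed-set learning (CSL) assumes that every test label has appeared in training. OSL drops this assumption (Scheirer et al., 2013), so the learner must also decide which inputs belong to no known class.

Fang et al. (2021) make this decision with an auxiliary distribution $U$ chosen by the learner. They estimate the density $r$ of the known classes relative to $U$ by the kernel method KuLSIF. Points where the estimate falls below a threshold $\tau$ are then treated as unknown. Their bound contains the estimation error of $r$, multiplied by a factor of order $1/\tau$, and the margin term $U(0<r\le2\tau)$. They ask whether OSL can be faster than $n^{-1/2}$.

The values of $r$ are only a means to an end in this construction. We therefore ask: *how many samples are needed to certify that $r$ is nonzero on most of the known data?*

Far fewer samples can suffice than for estimating $r$. With an $N$-dimensional RKHS, the worst-case $L^1$ estimation error is at least of order $\sqrt{N/n}$, while the uncertified mass is $O(N\log n/n)$. The gain comes from weighting KuLSIF by the local noise level and comparing its output with a local error bar.

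Our contributions are the following.

- For every bounded kernel, we bound the cost of rejecting unknown classes by the eigenvalues of the kernel. The unknown classes need not be dominated by $U$.
- We extend the bound to *rectified* ratios $r=\max\{f,0\}$, keeping the linear dependence on $N$. The Gaussian kernel needs this extension, because a nonzero function in its RKHS cannot vanish on a set of positive volume.
- We prove matching lower bounds for each eigenvalue decay and for Sobolev kernels. We also show that a single threshold on KuLSIF can be stuck at $n^{-1/2}$ when nearly $1/n$ is attainable.

## 2. Related Works

**Open-Set Learning Theory.** Liu et al. (2018) give PAC guarantees using unlabeled test data. Fang et al. (2024) prove impossibility theorems, as well as positive results that assume, for example, two-sided density bounds. Lee, Mehrotra and Zampetakis (2026) learn VC classes from $\tilde O(\mathrm{VC}/\epsilon^2)$ positive samples when the test distribution has bounded density relative to a reference distribution. We keep the kernel assumption of Fang et al. (2021) and make no domination assumption.

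**Support Estimation.** Steinwart, Hush and Scovel (2005) and Zhou et al. (2024) estimate a positive density level set by classifying against synthetic samples, under noise conditions. The closest work to ours is Patschkowski and Rohde (2016). They exploit the small variance of density estimates in low-density regions to recover supports, under a margin condition and Hölder smoothness at most two. De Vito, Rosasco and Toigo (2014) learn supports with kernels and observe that the Gaussian kernel does not separate all closed sets. None of these works gives a spectral rate for the OSL risk.

**Techniques.** Weighting least squares by an upper confidence bound on the variance appears in Lattimore, Crammer and Szepesvári (2015) and, for Poisson intensities in an RKHS, in Mutný and Krause (2021). Zhou and Gu (2022) also let the weights depend on the error bar. For rectified ratios we use a standard likelihood bound (Wong and Shen, 1995), a version of the leverage-reducing weights of Cohen et al. (2015), and monotonicity of the link function as in Kakade et al. (2011). Our main new argument is the contraction in Appendix C, which removes the negative region of $f$ from the regression.

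## 3. Theoretical Analysis

This section states the results. The proofs are in Appendices A–E.

### 3.1. Problem Setting and Concepts

Let $\mathcal X\subset\mathbb R^d$ be a Borel set. The known labels are $\mathbf y_1,\dots,\mathbf y_C$, and $\mathbf y_{C+1}$ stands for all unknown classes. Write $P_k$ and $P_u$ for the feature distributions of the known and unknown classes. The learner receives $n\ge2$ i.i.d. labeled samples from the known classes.

Let $\ell$ be a loss with values in $[0,1]$ and $\ell(\mathbf y,\mathbf y)=0$. Let $R_{P,k}$ and $R_{P,u}$ be the expected losses on the known and unknown classes. The *$\alpha$-risk* is

$$R_P^\alpha(\boldsymbol h)=(1-\alpha)R_{P,k}(\boldsymbol h)+\alpha R_{P,u}(\boldsymbol h).$$

The auxiliary distribution $U$ is known, and $dP_k=r\,dU$ for a function $r\ge0$ defined at every point. We say that the domain has *no overlap* if $P_u(r>0)=0$. When $P_u\ll U$, this follows from the realization assumption of Fang et al. (2021), which makes $P_k$ and $P_u$ mutually singular.

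Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H_K$, and put $k_x=K(x,\cdot)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\int k_x\otimes k_x\,dU$, padded with zeros. Fix $1\le B\le n$ and $0<\delta<1$, and define

$$t_N=\sum_{j>N}\mu_j,\qquad L=5\log\frac n\delta,\qquad \varepsilon=\min_{N\ge1}\Big\{\frac{NL}{n}+B\sqrt{t_N}\Big\}.\tag{1}$$

**Assumption K (Kernel Ratio).** $r\in\mathcal H_K$ and $\|r\|_K\le B$.

**Assumption R (Rectified Ratio).** $r=f_+=\max\{f,0\}$ for some $f\in\mathcal H_K$ with $\|f\|_K\le B$.

Assumption R is the weaker of the two.

### 3.2. Two Obstacles

**Proposition 1.**

1. Suppose that $K$ is Gaussian, $U$ has a Lebesgue density and $r\in\mathcal H_K$. Then $U(r=0)=0$.
2. Fix $0<\alpha<1$, one known class and the 0–1 loss. There is a kernel of rank three with the following property. Let $\hat w$ be the KuLSIF estimate computed with the exact $U$. Every rule that accepts the set $\{\hat w>\tau\}$ has worst-case expected $\alpha$-risk $\Omega(n^{-1/2})$ over domains with $\|r\|_K\le4$ and no overlap. This holds even if $\tau$ and the regularization parameter depend on the data.

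**Remark 1.** Theorems 3–6 of Fang et al. (2021) make the assumptions of part 1 and also divide by $U(r=0)$. They therefore need a different kernel or a weaker assumption. Assumption R keeps the Gaussian kernel $e^{-|x-y|^2/2b^2}$. For example, it covers $r\propto q_+e^{-|x|^2/2b^2}$ for any polynomial $q$ with $U(q>0)>0$.

### 3.3. Certificates for the Density Ratio

**Definition 1 (Certificate).** A data-dependent function $\underline r\ge0$ is a *$(\delta,\epsilon)$-certificate* for $r$ if

$$\Pr\{\underline r(x)>r(x)\}\le\delta\quad\text{for every }x\in\mathcal X,\qquad\text{and}\qquad \mathbb E\,P_k(\underline r<r/2)\le\epsilon .$$

A certificate vanishes with high probability at each zero of $r$. It also recovers at least half the value of $r$ on most of the known data.

**Theorem 1.** *There is a procedure that returns a $(\delta,5000\,\varepsilon)$-certificate whenever Assumption K holds.*

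Under Assumption R, the samples do not show how negative $f$ is on the unknown region. Least squares is then biased, possibly upward at points where $r=0$. This bias can be removed at a logarithmic cost.

**Theorem 2.** *There is a procedure that returns a $(\delta,C_0\,\varepsilon\log^2n)$-certificate whenever Assumption R holds, where $C_0$ is a universal constant.*

Neither theorem assumes anything about the eigenfunctions of $K$ or the shape of the set $\{r=0\}$.

### 3.4. Main Theoretical Results

Let $\hat{\boldsymbol h}_0$ be any closed-set classifier trained on the sample, and let $\mathcal H$ be any hypothesis space. The closed-set estimation error is

$$\mathcal E_{\rm CSL}=\mathbb E R_{P,k}(\hat{\boldsymbol h}_0)-\inf_{\boldsymbol h\in\mathcal H}R_{P,k}(\boldsymbol h).$$

**Theorem 3 (Estimation Error for OSL).** *Let $\underline r$ be a $(\delta,\epsilon)$-certificate and let $\tau\ge0$. Put $\hat{\boldsymbol h}(x)=\hat{\boldsymbol h}_0(x)$ if $\underline r(x)>\tau$, and $\hat{\boldsymbol h}(x)=\mathbf y_{C+1}$ otherwise. For every $P_u$ and every $\alpha\in[0,1]$,*

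$$\mathbb E R_P^\alpha(\hat{\boldsymbol h})-\inf_{\mathcal H}R_P^\alpha\le(1-\alpha)\big(\mathcal E_{\rm CSL}+\epsilon+P_k(r\le2\tau)\big)+\alpha\big(\delta+P_u(r>\tau)\big).$$

*With no overlap and $\tau=0$, the bound is $(1-\alpha)(\mathcal E_{\rm CSL}+\epsilon)+\alpha\delta$.*

The classifier needs to know neither $\alpha$ nor $U(r=0)$.

**Corollary 1 (Gaussian Kernel).** *Let $\mathcal X$ be bounded and $K$ Gaussian. Suppose that $r=f_+$ with $f\in\mathcal H_K$ and that there is no overlap. Take $B=n$, $\delta=1/n$ and $\tau=0$. For $n\ge\|f\|_K$,*

$$\mathbb E R_P^\alpha(\hat{\boldsymbol h})-\inf_{\mathcal H}R_P^\alpha\le(1-\alpha)\mathcal E_{\rm CSL}+O\big((\log n)^{d+3}/n\big).$$

*The implied constant depends only on $\mathcal X$ and the bandwidth.*

Suppose that the loss is 0–1 and that the known classes are realizable by a space of finite Natarajan dimension. Then empirical risk minimization has $\mathcal E_{\rm CSL}=O(\log n/n)$ (Shalev-Shwartz and Ben-David, 2014, Chapter 29), and the whole error is nearly $1/n$. Under these assumptions, the fast-rate question of Fang et al. has a positive answer.

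The next theorem shows that (1) cannot be improved as a function of the eigenvalues. Both lower bounds allow arbitrary randomized rules.

**Theorem 4 (Lower Bound for Every Decay).** *Let $\nu_1\ge\nu_2\ge\dots\ge0$ satisfy $0<\sum_j\nu_j\le1$. For every $n$ and $\delta\le1/16$, there are $\mathcal X$, $U$ and $K$ with the following properties.*

1. *The nonzero eigenvalues consist of one number in $[1/16,1/8]$ and two copies of each nonzero $\nu_j/16$.*
2. *Suppose that, for all densities with $\|r\|_K\le5$, a rule accepts each zero of $r$ with probability at most $\delta$. Then for one such density, the expected $P_k$-mass that the rule rejects is at least*

$$\frac1{64}\min_{N\ge0}\Big\{\frac{N\log(1/\delta)}{n}+\Big(\sum_{j>N}\nu_j\Big)^{1/2}\Big\}.$$

This kernel has $t_{2N+1}\le\sum_{j>N}\nu_j$. Hence Theorems 1 and 4 agree up to a universal constant whenever $\delta\le1/n$ and $\log(1/\delta)\le n\sqrt{\nu_1}$.

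**Theorem 5 (Minimax Rate for Sobolev Kernels).** *Let $U$ be uniform on $[0,1]^d$, and let $\mathcal H_K=H^s([0,1]^d)$ with an equivalent norm, where $s>d/2$. Fix $0<\alpha<1$, one known class, the 0–1 loss and a sufficiently large $B$. Over domains with $\|r\|_K\le B$ and no overlap,*

$$\inf_{\hat{\boldsymbol h}}\sup_P\ \mathbb E R_P^\alpha(\hat{\boldsymbol h})\asymp\Big(\frac{\log n}{n}\Big)^{\frac{2s-d}{2s+d}}.$$

*If $s>3d/2$, the rate is unchanged when we also require $U(r=0)\ge1/2$ and $P_u=U(\,\cdot\mid r=0)$.*

The rate beats $n^{-1/2}$ exactly when $s>3d/2$. In that range, it does not help to know that the unknown classes follow the ideal auxiliary domain of Fang et al.

## 4. A Certificate-Guided OSL Algorithm

This is the procedure of Theorem 1. Its extension to rectified ratios is in Appendix C.

**Step 1 (Split the Sample).** Let $J=\lfloor\log_2(n+1)\rfloor$. Form disjoint blocks of sizes $n_j=2^{j-1}$ for $j\le J$, with empirical distributions $\hat P_j$. Set $\lambda_j=L/n_j$ and $w_1\equiv B+\varepsilon$. Perform Steps 2 and 3 for $j=1,\dots,J$.

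**Step 2 (Weighted KuLSIF).** Compute the estimate

$$\hat r_j=\arg\min_{g\in\mathcal H_K}\ \int\frac{g^2}{w_j}\,dU-2\int\frac g{w_j}\,d\hat P_j+\frac{\lambda_j}{B^2}\|g\|_K^2$$

and its error bar $\sigma_j\ge0$, given by

$$\sigma_j(x)^2=\lambda_j\Big\langle k_x,\Big(\int\frac{k_y\otimes k_y}{w_j(y)}\,dU(y)+\frac{\lambda_j}{B^2}I\Big)^{-1}k_x\Big\rangle .$$

**Step 3 (Update the Weights).** Set $w_{j+1}=\min\{w_j,\ (\hat r_j)_++5\sigma_j+\varepsilon\}$.

**Step 4 (Open-Set Prediction).** Return $\underline r=(\hat r_J-5\sigma_J)_+$ and the classifier of Theorem 3.

## 5. Discussion

**Relation with the Auxiliary Risk.** Fang et al. use auxiliary samples to train a member of $\mathcal H$. Our classifier masks a closed-set classifier and need not belong to $\mathcal H$. We also integrate exactly against $U$, which the learner has chosen.

**Scope.** The results are statistical, and we report no experiments. The procedure of Theorem 2 searches over an exponentially large net, so we do not claim that it is efficient.

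**Remaining Problems.**

1. Can the factor $\log^2n$ in Theorem 2 be removed?
2. Do $O(n)$ samples from $U$ suffice in place of exact integrals?

## 6. Conclusion and Future Work

Rejecting unknown classes requires a lower confidence bound on the density ratio, which can be much cheaper than an accurate estimate. Formula (1) gives its worst-case cost in terms of the kernel eigenvalues. For the Gaussian kernel this cost is nearly $1/n$, even when the unknown region has positive volume. A natural next step is an efficient certificate for rectified ratios.

## Appendix A: Notations and Weighted KuLSIF

In Appendices A–C, $N$ attains the minimum in (1). Note that $L>3$, $\varepsilon\ge3/n$ and $e^{-L}\le\delta/n^5$.

Fix a block size $n_0$, a measurable set $G$ and a measurable weight $v\ge\eta>0$. Let $\hat P$ be the empirical distribution of $n_0$ fresh samples from $P_k$. Define

$$\lambda=\frac L{n_0},\qquad M=\int_G\frac{k_y\otimes k_y}{v(y)}\,dU(y),\qquad A=M+\frac\lambda{B^2}I,$$

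$$\sigma(x)^2=\lambda\langle k_x,A^{-1}k_x\rangle,\qquad \psi_x(y)=\mathbf 1_G(y)\frac{\langle k_x,A^{-1}k_y\rangle}{v(y)}.$$

By the normal equations, weighted KuLSIF restricted to $G$ takes the value $\hat P\psi_x=\int\psi_x\,d\hat P$ at $x$.

**Lemma 1.**

(a) $\sigma\le B$, and $\sigma$ is nondecreasing in $v$ and in $\lambda$.

(b) $\int_G\sigma^2/v\,dU\le N\lambda+B^2t_N/\eta$.

(c) $\int\psi_x^2v\,dU\le\sigma(x)^2/\lambda$. If $\|g\|_K\le B$, then $|\int\psi_xg\,dU-g(x)|\le\sigma(x)$.

(d) If $\sigma\le v$ on $G$, then $|\psi_x|\le\sigma(x)/\lambda$ for every $x\in\mathcal X$.

(e) Suppose that $|\phi|\le\sigma(x)/\lambda$ and $P_k\phi^2\le\kappa\sigma(x)^2/\lambda$. With probability at least $1-2e^{-L}$,

$$|\hat P\phi-P_k\phi|\le(\sqrt{2\kappa}+4/3)\,\sigma(x).$$

*Proof.* For (a), write $\sigma(x)^2=\langle k_x,(M/\lambda+B^{-2}I)^{-1}k_x\rangle$.

For (b), the eigenvalues $m_i$ of $M$ satisfy $m_i\le\mu_i/\eta$, because $M\preceq\Sigma/\eta$. The integral equals $\lambda\sum_im_i/(m_i+\lambda B^{-2})$, which is at most $N\lambda+B^2\sum_{i>N}m_i$.

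For (c), the first integral is $\langle A^{-1}k_x,MA^{-1}k_x\rangle\le\langle k_x,A^{-1}k_x\rangle$. The bias equals $-\lambda B^{-2}\langle k_x,A^{-1}g\rangle$. Apply Cauchy–Schwarz and $\langle g,A^{-1}g\rangle\le B^4/\lambda$.

Part (d) follows from $|\langle k_x,A^{-1}k_y\rangle|\le\sigma(x)\sigma(y)/\lambda$.

Part (e) is Bernstein's inequality, which gives the deviation $\sqrt{2\lambda P_k\phi^2}+\frac43\lambda\|\phi\|_\infty$. ∎

## Appendix B: Proof of Theorem 1

We apply Lemma 1 with $G=\mathcal X$, $v=w_j$ and $\eta=\varepsilon$.

**Step 1 (Error Bars).** Both $w_j$ and $\lambda_j$ are nonincreasing in $j$, so $\sigma_{j+1}\le\sigma_j$. Induction gives $w_j\ge\max\{\sigma_j,\varepsilon\}$. Define decreasing events $E_j$ and random sets $F_j$ by

$$E_j=\Big\{\int(r-w_j)_+\,dU\le\lambda_J\Big\},\qquad F_j=\{x:|\hat r_j(x)-r(x)|>5\sigma_j(x)\}.$$

Condition on the first $j-1$ blocks and suppose that $E_j$ holds. Since $r\le w_j+(r-w_j)_+$, Lemma 1(c,d) gives $P_k\psi_x^2\le2\sigma_j(x)^2/\lambda_j$. By Lemma 1(c,e), each fixed $x$ then lies in $F_j$ with conditional probability at most $2e^{-L}$.

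**Step 2 (Validity).** The update rule gives

$$(r-w_{j+1})_+\le(r-w_j)_++r\mathbf 1_{F_j},$$

and $r\le w_1$. By induction, all the $E_j$ hold if $\sum_{j<J}\mathbf 1_{E_j}P_k(F_j)\le\lambda_J$. Markov's inequality yields

$$\Pr(E_J^c)\le2Je^{-L}/\lambda_J\le2n^2e^{-L}.$$

For each $x$, we conclude that

$$\Pr(E_J^c\text{ or }x\in F_J)\le(2n^2+2)e^{-L}\le\delta/n.\tag{2}$$

Outside $F_J$ we have $\underline r\le r$. This proves the first property of a certificate.

**Step 3 (Excess Weight).** Put $u_j=(w_j-2r)_+$ and $a_j=\mathbb E[\mathbf 1_{E_j}\int u_j\,dU]$. Outside $F_j$,

$$w_{j+1}\le r+10\sigma_j+\varepsilon\le r+\frac{w_j}8+200\frac{\sigma_j^2}{w_j}+\varepsilon .$$

Since $w_j\le2r+u_j$ and $u_{j+1}\le u_j$, it follows that everywhere

$$u_{j+1}\le\frac{u_j}8+200\frac{\sigma_j^2}{w_j}+\varepsilon+u_j\mathbf 1_{F_j}.$$

As $n_J\ge n/4$, Lemma 1(b) gives $\int\sigma_j^2/w_j\,dU\le2^{J-j+2}\varepsilon$. Using Step 1 and $2e^{-L}\le1/8$, we obtain

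$$a_{j+1}\le a_j/4+801\cdot2^{J-j}\varepsilon .$$

Therefore $a_J\le(B+\varepsilon)/n_J^2+3204\varepsilon\le3211\varepsilon$.

**Step 4 (Uncertified Mass).** Suppose that $x\notin F_J$ and $\underline r(x)<r(x)/2$. At $x$ we then have

$$r<20\sigma_J\le w_J/4+400\sigma_J^2/w_J,$$

and hence $r\le u_J/2+800\sigma_J^2/w_J$. Integrating against $U$ and using (2),

$$\mathbb E P_k(\underline r<r/2)\le\delta/n+a_J/2+3200\varepsilon\le5000\varepsilon.\qquad∎$$

## Appendix C: Proof of Theorem 2

We first find a pilot $w$ that is within a factor two of $r$ on most of the mass. We then shrink the regression domain until $f$ almost lies in $[0,3w]$ there. On that domain, weighted KuLSIF is nearly unbiased.

Let $J=\lceil2\log_2n\rceil$. For the finitely many $n<J+2$, return $\underline r=0$. Otherwise, form $J+2$ blocks of size $n_0=\lfloor n/(J+2)\rfloor$ and set

$$\lambda=L/n_0,\qquad\eta=N\lambda+B\sqrt{t_N}\le2(J+2)\varepsilon,\qquad c=1/640.$$

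Each stage uses a fresh block, denoted by $\hat P$. Its probabilities are conditional on the earlier blocks.

**Step 1 (Pilot).** We construct $w\ge\eta$ such that, with probability at least $1-e^{-L}$,

$$\int(r+w)\,\mathbf 1\{f\notin[w/2,2w]\}\,dU\le126\eta.\tag{3}$$

Let $\Pi$ project onto the $N$ leading eigenvectors of $\Sigma$, or onto all of them if there are fewer. Put $\rho(x)=\|(I-\Pi)k_x\|_K$, so that $\int\rho^2dU=t_N$. Take a $1/n$-net of the radius-$B$ ball in the range of $\Pi$, of size at most $(3n^2)^N\le e^{NL}$. Each point $g$ of the net gives a candidate

$$p=(g+B\rho+1/n)_++\eta .$$

The point nearest to $\Pi f$ gives a candidate $p^*$ with $r\le p^*\le r+2B\rho+2/n+\eta$. Thus $\int p^*dU\le1+3\eta$. Let $w$ maximize $\hat P\log p-\int p\,dU$ over the candidates.

Write $H^2(p)=\int(\sqrt r-\sqrt p)^2dU$. Since $r\le p^*$,

$$P_k\sqrt{p/p^*}\le\int\sqrt{rp}\,dU\le\exp\Big(\tfrac12\Big[\int p\,dU-1-H^2(p)\Big]\Big).$$

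Apply Markov's inequality and a union bound. With probability at least $1-e^{-L}$, all candidates satisfy

$$\hat P\log(p/p^*)\le\int p\,dU-1-H^2(p)+2(N+1)\lambda .$$

For $p=w$, the left side is at least $\int(w-p^*)\,dU$. Hence $H^2(w)\le7\eta$. Finally, $(\sqrt r-\sqrt w)^2\ge(r+w)/18$ when $r\notin[w/2,2w]$. This proves (3), which we assume from now on.

**Step 2 (Weights).** For every $G$ there is a weight $v\ge w$ whose error bar satisfies

$$\sigma\le cv,\qquad\int_{G\cap\{v>w\}}w\,dU\le\eta/c^2.\tag{4}$$

To construct it, start from $\max\{w,B/c\}$ and iterate the map $v\mapsto\max\{w,\sigma_v/c\}$, where $\sigma_v$ is the error bar for $v$. By Lemma 1(a), the iterates decrease. By dominated convergence, their limit $v$ is a fixed point. On $\{v>w\}$ we have $w<v=\sigma^2/(c^2v)$, so Lemma 1(b) gives (4).

**Step 3 (One Round).** For $g\in\mathcal H_K$, define

$$\bar g=\min\{g_+,3w\},\qquad\omega_g=\frac{3w}{\max\{g,3w\}}.$$

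Then $\omega_fr=\bar f$. Put $G_0=\mathcal X$ and $\Psi_j=\max\{2^{-j}B,16\lambda\}$. We maintain the invariant

$$\int_{G_j}|f-\bar f|\,dU\le\Psi_j.\tag{5}$$

It holds for $j=0$, because $|f|\le B$.

In round $j<J$, write $G=G_j$ and $\Psi=\Psi_j$, and take $v$ from Step 2. Define the residual $e_g\in\mathcal H_K$ by

$$e_g(x)=\hat P(\psi_x\omega_g)-\int\psi_x\bar g\,dU.$$

Call $g$ *feasible* if $\|g\|_K\le B$ and

- (F1) $\int w\,\mathbf 1\{g\notin[w/2,2w]\}\,dU\le126\eta$;
- (F2) $\int_G|g-\bar g|\,dU\le\Psi$ and $\int_G(1-\omega_g)\,d\hat P\le3\Psi$;
- (F3) $\int_G(|e_g|/v-5c)_+\,d(U+\hat P)\le\lambda/(4B)$.

If no $g$ is feasible, return $\underline r=0$. Otherwise, choose a feasible $g$ and set

$$G_{j+1}=G\cap\{v=w\}\cap\{w/2\le g\le2w\}.$$

The constraints are Borel, so the Jankov–von Neumann theorem provides a universally measurable choice. By (4) and (F1),

$$\int_{G_j\setminus G_{j+1}}w\,dU\le(c^{-2}+126)\eta.\tag{6}$$

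**Step 4 (Feasibility of $f$).** We claim that under (5), $f$ is feasible with probability at least $1-(1+n^3)e^{-L}$.

Condition (F1) follows from (3), and the first half of (F2) is (5). The variable $\mathbf 1_G(1-\omega_f)$ lies in $[0,1]$ and has $P_k$-mean $\int_G(r-\bar f)\,dU\le\Psi$. By the Chernoff bound, the second half of (F2) fails with probability at most $e^{-n_0\Psi}\le e^{-L}$.

For (F3), the variable $e_f(x)$ is centered, and

$$P_k(\psi_x\omega_f)^2\le3\int\psi_x^2w\,dU\le3\sigma(x)^2/\lambda .$$

Lemma 1(e) gives $\Pr\{|e_f(x)|>4\sigma(x)\}\le2e^{-L}$ for each fixed $x$.

Now let $X_i$ be a point of the block. Replacing $X_i$ inside $\hat P$ by an independent copy changes $e_f(x)$ by at most $2\sigma(x)/L\le\sigma(x)$. The modified function is independent of $X_i$, so

$$\Pr\{|e_f(X_i)|>5\sigma(X_i)\}\le2e^{-L}.$$

We always have $|e_f|\le2\sigma/\lambda$ and $\sigma\le cv$. The left side of (F3) therefore has expectation at most $8ce^{-L}/\lambda$. By Markov's inequality, (F3) fails with probability at most $32cBe^{-L}/\lambda^2\le n^3e^{-L}$.

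**Step 5 (Contraction).** We claim that if $f$ and $g$ are both feasible, then (5) holds for $j+1$. Put

$$\Delta=f-g,\quad\Gamma=\bar f-\bar g,\quad D=\Delta-\Gamma,\quad\theta=\omega_g-\omega_f,\quad e=e_g-e_f .$$

At each point, $\bar g$ and $g-\bar g$ are nondecreasing functions of the value of $g$, while $\omega_g$ is nonincreasing. Hence $D\Gamma\ge0$ and $\Delta\theta\ge0$. By the definition of the residuals,

$$Ae=\int_G\frac{k_y\Gamma(y)}{v(y)}\,dU(y)+\int_G\frac{k_y\theta(y)}{v(y)}\,d\hat P(y).$$

Take the inner product with $\Delta-e\in\mathcal H_K$ and expand $A$. This gives

$$\int_G\frac{(\Delta-e)(\Gamma-e)}v\,dU+\int_G\frac{(\Delta-e)\theta}v\,d\hat P=\frac\lambda{B^2}\langle\Delta-e,e\rangle\le\frac{\lambda\|\Delta\|_K^2}{4B^2}\le\lambda .$$

Pointwise, $(\Delta-e)(\Gamma-e)=(\Gamma-e)^2+D\Gamma-De$ and $(\Delta-e)\theta\ge-|e\theta|$. Consequently,

$$\int_G\frac{D\Gamma}v\,dU\le\lambda+\int_G|D|\frac{|e|}v\,dU+\int_G|\theta|\frac{|e|}v\,d\hat P .$$

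Condition (F2) gives $\int_G|D|\,dU\le2\Psi$ and $\int_G|\theta|\,d\hat P\le6\Psi$. Also $|D|\le2B$ and $|\theta|\le1\le2B$. Bound $|e|/v$ by $10c$ plus the integrands of (F3) for $f$ and $g$. We obtain

$$\int_G\frac{D\Gamma}v\,dU\le2\lambda+80c\Psi=2\lambda+\Psi/8.\tag{7}$$

On $G_{j+1}$ we have $v=w$ and $\bar g=g\in[w/2,2w]$, so $D=f-\bar f$. Where $D\ne0$, the value $\bar f$ is $0$ or $3w$, and thus $|\Gamma|\ge w/2$. It follows that $D\Gamma/v\ge|f-\bar f|/2$ on $G_{j+1}$. The integrand of (7) is nonnegative elsewhere, so

$$\int_{G_{j+1}}|f-\bar f|\,dU\le4\lambda+\Psi/4\le\Psi/2\le\Psi_{j+1}.$$

**Step 6 (Certificate).** Since $2^{-J}B\le1/n$, we have $\Psi_J=16\lambda$. Take $G=G_J$, the weight from Step 2 and the last block. Return

$$\underline r(x)=\big(\hat P\psi_x-25\sigma(x)\big)_+ .$$

Note that $|r-f|\le|f-\bar f|$ and $r\le3v+|f-\bar f|$. For every $x\in\mathcal X$, (5) and Lemma 1(c,d) give

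$$|P_k\psi_x-f(x)|\le17\sigma(x),\qquad P_k\psi_x^2\le19\sigma(x)^2/\lambda .$$

Lemma 1(e) now yields

$$|\hat P\psi_x-f(x)|\le25\sigma(x).\tag{8}$$

For fixed $x$, the total failure probability over all stages is at most

$$\big(3+J(1+n^3)\big)e^{-L}\le n^4e^{-L}\le\delta/n.$$

Inequality (8) implies $\underline r(x)\le f_+(x)=r(x)$, which is the first property of a certificate.

For the second, let $G^*=G_J\cap\{v=w\}\cap\{w/2\le f\le2w\}$. On $G^*$ we have $\sigma\le2cr$, so (8) implies $\underline r\ge r-50\sigma\ge r/2$. By (3), (4) and (6),

$$P_k(\mathcal X\setminus G^*)\le126\eta+2(J+1)(c^{-2}+126)\eta=O(\varepsilon\log^2n).$$

The failure events add at most $\delta/n\le\varepsilon$ in expectation. ∎

## Appendix D: Proofs of Proposition 1, Theorem 3 and Corollary 1

**Proof of Proposition 1.** Every function in the Gaussian RKHS is the restriction of a real-analytic function on $\mathbb R^d$ (Steinwart and Christmann, 2008, Section 4.4). Since $\int r\,dU=1$, the extension of $r$ is nonzero. Its zero set is therefore Lebesgue-null, which proves part 1.

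For part 2, let $U$ be uniform on $\{0,1,2,3\}$. Let $\mathcal H_K$ consist of the functions that are affine on $\{0,1,2\}$, with norm $2\|\cdot\|_{L^2(U)}$. KuLSIF minimizes $\int g^2dU-2\hat Pg+\lambda\|g\|_K^2$. Its solution is a positive multiple of the projection of the empirical frequencies $\hat p$ onto this space. Up to that multiple,

$$\hat w(0)=(5\hat p_0+2\hat p_1-\hat p_2)/6,\qquad\hat w(3)=\hat p_3 .$$

Put $a=n^{-1/2}$ and $P_k=(0,\frac{1-a}3,\frac{2(1-a)}3,a)$, and let $P_u$ be the point mass at $0$. Then $\|r\|_K\le4$.

By the central limit theorem, $\sqrt n\,\hat w(0)$ converges in law to $\mathcal N(0,1/18)$, while $\sqrt n\,\hat w(3)\to1$ in probability. Thus $\hat w(0)\ge\hat w(3)$ with probability bounded away from zero. On that event, every threshold accepts $0$ or rejects $3$. The risk is then at least $\min\{\alpha,(1-\alpha)a\}$. ∎

**Proof of Theorem 3.** We have

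$$R_{P,k}(\hat{\boldsymbol h})\le R_{P,k}(\hat{\boldsymbol h}_0)+P_k(\underline r<r/2)+P_k(r\le2\tau),$$

$$R_{P,u}(\hat{\boldsymbol h})\le P_u(\underline r>r)+P_u(r>\tau).$$

By Fubini's theorem, $\mathbb E P_u(\underline r>r)\le\delta$. Take expectations and use $\inf_{\mathcal H}R_P^\alpha\ge(1-\alpha)\inf_{\mathcal H}R_{P,k}$. ∎

**Proof of Corollary 1.** Expand

$$K(x,y)=e^{-(|x|^2+|y|^2)/2b^2}\sum_{i\ge0}\frac{(x\cdot y/b^2)^i}{i!}.$$

The terms with $i<k$ form a kernel of rank at most $k^d$. The remainder is positive semidefinite, with diagonal at most $u^k/k!$, where $u=\sup_{\mathcal X}|x|^2/b^2$. By Weyl's inequality, $t_{k^d}\le u^k/k!$.

This is at most $n^{-4}$ for some $k=O(\log n)$. Hence $\varepsilon=O((\log n)^{d+1}/n)$, and Theorems 2 and 3 apply. ∎

## Appendix E: Proofs of Theorems 4 and 5

**Lemma 2.** *Let $r_0$ and $r_1$ be densities with $r_1\ge\phi r_0$, where $0\le\phi\le1$. Suppose that an event has probability at most $\delta'<1$ under $n$ samples from $r_1$. Under $n$ samples from $r_0$, its probability is at most*

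$$\sqrt{\delta'}+n\int_{\phi=0}r_0\,dU+\frac{2n}{\log(1/\delta')}\int_{\phi>0}r_0\log\frac1\phi\,dU.$$

*The event may involve additional independent randomness.*

*Proof.* Where $\prod_i\phi(X_i)\ge\sqrt{\delta'}$, the likelihood under $r_0$ is at most $1/\sqrt{\delta'}$ times that under $r_1$. This part contributes at most $\sqrt{\delta'}$.

Elsewhere, either some $\phi(X_i)$ is zero, or the finite terms $\log(1/\phi(X_i))$ sum to more than $\frac12\log(1/\delta')$. Apply a union bound and Markov's inequality. ∎

### E.1. Proof of Theorem 4

**Step 1 (Masses).** Discard the indices with $\nu_j=0$, and put $q=\log(1/\delta)/(8n)$. By continuity and monotonicity, there is $z>0$ such that

$$z=\sum_jm_j,\qquad\text{where } m_j=\min\{q,\nu_j/z\}.$$

Then $z^2\le\sum_j\nu_j\le1$. With $N=\#\{j:\nu_j>qz\}$, we have $z=Nq+z^{-1}\sum_{j>N}\nu_j$. Therefore

$$z\ge\tfrac12\Big(Nq+\Big(\sum_{j>N}\nu_j\Big)^{1/2}\Big).\tag{9}$$

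**Step 2 (Kernel).** Let $\mathcal X\subset\mathbb R^2$ consist of disjoint circles $C_j$ and one further point. Let $U$ be uniform on $C_j$ with mass $p_j=(m_j/z+\nu_j)/4$. Give the remaining mass, which is at least $1/2$, to the point.

Define a density $r_0$ equal to $a_j=m_j/(2p_j)$ on $C_j$, with its remaining mass at the point. Then $r_0\le2$. Put $b_j^2=2\nu_j/p_j\le8$. Since $m_j^2\le\nu_jm_j/z\le4\nu_jp_j$, we have $a_j^2\le b_j^2/2$. Writing $\theta_x$ for the angle of $x$ on its circle, set

$$K(x,y)=\frac1{16}\Big(r_0(x)r_0(y)+\sum_jb_j^2\cos(\theta_x-\theta_y)\mathbf 1\{x,y\in C_j\}\Big).$$

Then $K(x,x)\le1$. The features $r_0/4$, $b_j\mathbf 1_{C_j}\cos\theta/4$ and $b_j\mathbf 1_{C_j}\sin\theta/4$ are orthogonal in $L^2(U)$. They form an orthonormal basis of $\mathcal H_K$, and their squared $L^2(U)$ norms are the stated eigenvalues.

**Step 3 (Testing).** For $x\in C_j$, define

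$$r_x(y)=r_0(y)-a_j\cos(\theta_y-\theta_x)\mathbf 1_{C_j}(y).$$

This density vanishes at $x$ and has $\|r_x\|_K^2\le24$.

Apply Lemma 2 to the event that $x$ is accepted. Take $\phi(y)=(1-\cos(\theta_y-\theta_x))/2$ on $C_j$ and $\phi=1$ elsewhere. The average of $\log(1/\phi)$ over the circle is $2\log2$, so

$$\int r_0\log(1/\phi)\,dU=m_j\log2\le q.$$

Under $r_0$, the point $x$ is thus accepted with probability at most $1/4+1/4$. The circles have $P_k$-mass $z/2$, so the expected rejected mass is at least $z/4$. Inequality (9) completes the proof. ∎

### E.2. Proof of Theorem 5

**Step 1 (Upper Bound).** The embedding of $H^s([0,1]^d)$ into $L^2$ has singular values $O(j^{-s/d})$ (Birman and Solomyak, 1967). Hence $t_N=O(N^{1-2s/d})$. Take $\delta=1/n$ and $N\asymp(n/\log n)^{2d/(2s+d)}$ in (1), and apply Theorems 1 and 3.

**Step 2 (Alternatives).** Fix smooth functions $\chi_1,\chi_2\ge0$ with disjoint compact supports inside one half of the cube. Require $\int\chi_2=1$, $\chi_1\le1$, and $\chi_1=1$ on a cube $W$. Let $W'$ be the concentric cube of half the side length.

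Fix an integer $k\ge s$ and smooth functions $\varphi,\xi:\mathbb R^d\to[0,1]$ such that:

- $\varphi(u)=|u|^{2k}$ near $0$, $\varphi(u)>0$ for $u\ne0$, and $\varphi(u)=1$ for $|u|\ge1$;
- $\xi(u)=0$ for $|u|\le1$, and $\xi(u)=1$ for $|u|\ge2$.

Put $\rho=(\log n)^{-2}$ and $\varphi_\rho(u)=\varphi(u)\xi(u/\rho)$. By the Leibniz rule, the derivatives of $\varphi_\rho$ up to order $2k$ are bounded uniformly in $n$.

For a small constant $c_1$, define $h$ and $a$ by $a=h^{s-d/2}$ and $nah^d=c_1\log n$. Then

$$a=(c_1\log n/n)^{(2s-d)/(2s+d)}.$$

For large $n$ and $z\in W'$, define the densities

$$r_0=a\chi_1+b_0\chi_2,\qquad r_z=a\chi_1\,\varphi_\rho\Big(\frac{\cdot-z}h\Big)+b_z\chi_2,$$

where $0\le b_0\le b_z\le1$ are normalizing constants. By scaling,

$$\big\|a(1-\varphi_\rho)((\cdot-z)/h)\big\|_{H^s}=O(ah^{d/2-s})=O(1).$$

So all these densities have norm at most a fixed $B$. They all vanish on half of the cube, and $r_z$ also vanishes on the ball $V_z$ of radius $\rho h$ about $z$.

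**Step 3 (Testing).** We may assume that the learner has worst-case risk at most $a$, since otherwise the lower bound holds. Under $r_z$, consider the event that an independent uniform point of $V_z$ is accepted.

- If $P_u$ is uniform on $V_z$, the event has probability at most $a/\alpha$.
- If $P_u=U(\,\cdot\mid r_z=0)$, it has probability at most $a/(\alpha U(V_z))=O(na^2\rho^{-d})$. This is polynomially small when $s>3d/2$.

In either case, the probability is at most $n^{-\gamma}$ for large $n$, where $\gamma>0$ depends only on $s$ and $d$.

Apply Lemma 2 with $\phi(y)=\varphi((y-z)/h)\mathbf 1\{|y-z|\ge2\rho h\}$. Under $r_0$, the same event has probability at most

$$n^{-\gamma/2}+O(\rho^d\log n)+\frac{2c_1}\gamma\int_{\mathbb R^d}\log\frac1\varphi .$$

The integral is finite, so this is at most $1/2$ for small $c_1$ and large $n$.

Now average over uniform $z\in W'$. The resulting test point lies in $W$ and has density at most $1/U(W')$. Under $r_0$, the learner therefore rejects a subset of $W$ of expected volume at least $U(W')/2$. Since $r_0=a$ on $W$, its risk on the domain with ratio $r_0$ and $P_u=U(\,\cdot\mid r_0=0)$ is at least $(1-\alpha)aU(W')/2$. ∎
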